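\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{indentfirst}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{example}{Example}[theorem]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{The Baik-Rains Distribution as a Process in the Drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KPZ fixed point has a stationary solution for every drift, and each of them has Baik-Rains fluctuations. We run these solutions in the same noise from their jointly invariant initial data, the stationary horizon, and compute the joint distribution of any finite number of them at one space-time point. For $k$ drifts, it is an explicit average of derivatives of a $2k\times2k$ determinant, one block of which extends the anti-derivative of the Baik-Rains distribution to a matrix. For two drifts we obtain Painlev\'e II formulas for the covariance, the off-diagonal two-point functions and the displacement of a stationary shock. At large times, each off-diagonal two-point function, multiplied by $t^{4/3}$ and observed on the KPZ scale around its characteristic, converges weakly to a multiple of the derivative of the KPZ scaling function.
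\end{abstract}

\section{Introduction}

The large scale limit of the models in the KPZ universality class is the KPZ fixed point \cite{MQR}. Its evolutions from different initial data are coupled through the directed landscape $\mathcal L$ \cite{DOV,NQR}:
\begin{equation}\label{var}
h(t,x)=\sup_{y\in\R}\{h(0,y)+\mathcal L(y,0;x,t)\}.
\end{equation}
We write $f(y)=\mathcal L(y,0;0,1)=\mathcal A_2(y)-y^2$, where $\mathcal A_2$ is the stationary Airy$_2$ process. Almost surely $f(y)/|y|\to-\infty$. A Brownian motion with drift $2\xi$ always has generator $\partial^2+2\xi\partial$. If $h(0,\cdot)$ is such a two-sided motion, then the increments of $h$ are stationary, and $h(1,0)-\xi^2$ has the Baik-Rains distribution \cite{BR,FS}:
\begin{equation}\label{BRlaw}
\PP(h(1,0)\le s)=\partial_s\big(g(s,\xi/2)F(s)\big),\qquad F=F_{\text{GUE}}.
\end{equation}
This law has mean $\xi^2$ and moments of all orders. The function $g$ is recalled in \eqref{gformula}.

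Zhang \cite{Zhang} showed that the anti-derivative $gF$ gives a self-similar solution of the KP equation. In the formulas used there, the drift $b$ and the position $x$ enter through the combination $b+x/t$. So the Baik-Rains family is the family of marginals of two different processes. The process in the position is $\mathcal A_{\text{stat}}$, whose law was found in \cite{BFP}. In this paper we ask for the law of the process in the drift. To define it, the initial data are coupled as follows.

\begin{definition}\cite{Bus,SS,BSS}
Let $\xi_1<\dots<\xi_k$, and let $B_1,\dots,B_k$ be independent two-sided Brownian motions with drifts $2\xi_1,\dots,2\xi_k$, independent of $\mathcal L$. Put
\[
\mathcal R(A,B)(y)=A(y)+\sup_{u\le y}(B-A)(u)-\sup_{u\le0}(B-A)(u).
\]
The \emph{stationary horizon} is $W_1=B_1$, $W_p=\mathcal R(B_1,\mathcal R(B_2,\dots\mathcal R(B_{p-1},B_p)))$. We let $h_p$ be the solution \eqref{var} started from $W_p$, and
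\[
H_p=h_p(1,0)=\sup_y\{W_p(y)+f(y)\}.
\]
\end{definition}

Each $W_p$ is a Brownian motion with drift $2\xi_p$, and $W_{p+1}-W_p$ is nondecreasing. By \cite[Theorem 2.1]{BSS}, $(h_p(t,\cdot)-h_p(t,0))_p$ has the law of $(W_p)_p$ for every $t$, and no other coupling of these Brownian motions is invariant. By the same paper, the $h_p(t,x)$ are distributed as the Busemann functions of $\mathcal L$, in $k$ directions, between two points whose times differ by $t$. Scaling and the stationarity of $\mathcal A_2$ give, for fixed $t>0$ and $x$,
\begin{equation}\label{scaling}
(h_p(t,x))_p\overset{d}{=}(t^{1/3}H_p-x^2/t)_p\quad\text{with $\xi_p$ replaced on the right by}\quad\hat\xi_p=t^{1/3}\xi_p+t^{-2/3}x .
\end{equation}

The closest earlier results are of two kinds. Bates, Emrah, Martin, Sepp\"al\"ainen and Sorensen \cite{BEMSS} represented the joint law of the Busemann functions of exponential last passage percolation through differences of passage times in a finite inhomogeneous grid. Aggarwal, Corwin and Hegde \cite{ACH} and Ferrari and Gernholt \cite{FG} proved, for two-species exclusion processes, that the two heights decouple and that the off-diagonal two-point functions are negligible next to the diagonal ones, in regimes corresponding to $\hat\xi_2-\hat\xi_1\to\infty$. We know of no earlier formula for the law of $(H_1,H_2)$ or for the off-diagonal two-point functions.

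Our formulas use the following functions.

\begin{definition}\label{def:functions}
Let $K$ be the Airy kernel, $P_s$ the projection onto $(s,\infty)$, and $R_s(r,r')$ the smooth symmetric kernel of $(I-KP_s)^{-1}K$. For $\alpha,\beta\in\R$ let
\begin{gather}
\phi_\alpha(r)=e^{\alpha r}\Big(1-e^{\alpha^3/3}\int_r^\infty\Ai(u)e^{-\alpha u}du\Big),\qquad
\Phi_\alpha(s;r)=\phi_\alpha(r)+\int_s^\infty R_s(r,u)\phi_\alpha(u)du,\\
a_\alpha(s)=e^{-\alpha s}\Phi_\alpha(s;s),\qquad
G_{\alpha,\beta}(s)=\int_{-\infty}^se^{(\alpha+\beta)u}a_\alpha(u)a_\beta(u)du .
\end{gather}
\end{definition}

The functions $a_\alpha$ and $G_{\alpha,\beta}$ are known ones \cite{BR,Baik}. Let $q>0$ be the solution of $q''=sq+2q^3$ with $q\sim\Ai$ at $+\infty$, and let $\theta=\alpha^3/3-\alpha s$. We rederive in Section 2 that
\begin{gather}
a_\alpha'=qe^{\theta}a_{-\alpha},\qquad a_\alpha(+\infty)=1,\label{ode}\\
(\alpha+\beta)G_{\alpha,\beta}=e^{(\alpha+\beta)s}a_\alpha a_\beta-e^{(\alpha^3+\beta^3)/3}a_{-\alpha}a_{-\beta},\label{Gformula}\\
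G_{-\alpha,\alpha}=(2q^2+s-\alpha^2)a_\alpha a_{-\alpha}-(q'+\alpha q)e^{\theta}a_{-\alpha}^2-(q'-\alpha q)e^{-\theta}a_\alpha^2=g(s,\alpha/2).\label{gformula}
\end{gather}
In particular $a_\alpha(s)$ is the function $a(s;\alpha/2)$ of \cite{BR,Zhang}.

We also need a triangular array. Given $\eta_{ij}\ge0$ for $1\le i<j\le k$, define passage times for $i\le p\le j$ by
\begin{equation}\label{lpp}
L^p_{pp}=0,\qquad L^p_{ij}=\eta_{ij}+\max(L^p_{i+1,j},L^p_{i,j-1})\quad(i<j),
\end{equation}
with $L^p_{ij}=-\infty$ unless $i\le p\le j$. For $r\in\R^k$ put
\begin{equation}\label{zdef}
z_i=\min_{p\ge i}(r_p+L^p_{1k}-L^p_{ik}),\qquad z'_j=\min_{p\le j}(r_p+L^p_{1k}-L^p_{1j}).
\end{equation}
Then $\min_pr_p=z_1\le\dots\le z_k$ and $\min_pr_p=z'_k\le\dots\le z'_1$. Write $\Delta(\xi)=\prod_{i<j}(\xi_j-\xi_i)$. Our main result is:

\begin{theorem}\label{thm1}
Let $\xi_1<\dots<\xi_k$, $r\in\R^k$ and $s=\min_pr_p$. Then
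\begin{multline}\label{main}
\PP(H_1\le r_1,\dots,H_k\le r_k)\\
=\frac{F(s)}{\Delta(\xi)^2}\,\E\bigg[e^{\sum_j\xi_j(z_j-z_j')}\prod_{i<j}(\partial_{z_j}+\xi_i)(\partial_{z_i'}-\xi_j)
\det\begin{pmatrix}\Phi_{-\xi_i}(s;z_j)&G_{-\xi_i,\xi_j}(s)\\-R_s(z_i',z_j)&\Phi_{\xi_j}(s;z_i')\end{pmatrix}\bigg].
\end{multline}
Each block is $k\times k$, with row index $i$ and column index $j$. The derivatives are taken at fixed $s$ and then evaluated at \eqref{zdef}. The expectation is over independent exponential variables $\eta_{ij}$ with rates $\xi_j-\xi_i$.
\end{theorem}

\begin{example}
\textbf{One drift.} There is no array and $z_1=z_1'=s$. Since $R_s(s,s)=F'/F$, the right side of \eqref{main} is $FG_{-\xi,\xi}'+F'G_{-\xi,\xi}$, which is \eqref{BRlaw}.
\end{example}

\begin{example}
\textbf{Two drifts.} There is one variable $\eta$, and $z=(s,r_2+\eta)$, $z'=(r_1+\eta,s)$. So the joint distribution is a single integral of a $4\times4$ determinant.
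\end{example}

For two drifts, several quantities reduce to Painlev\'e functions. Write $\lambda=\xi_2-\xi_1$ and $G_{ij}=G_{-\xi_i,\xi_j}(s)$, and define
\begin{equation}\label{Cdef}
\cC(\xi_1,\xi_2)=1+\lambda^2\int_\R\Big\{F\big[(1-a_{-\xi_1})G_{22}+e^{-\lambda s}a_{-\xi_2}G_{12}\big]-\lambda^{-1}\one_{s>\xi_2^2}\Big\}ds.
\end{equation}
The two-point functions are the distributions $S_{ij}(t,\cdot)$ given by $S_{ij}(t,x-y)=\partial_x\partial_y\Cov(h_i(t,x),h_j(0,y))$. The diagonal ones are $S_{ii}=2t^{-2/3}f_{\text{KPZ}}(\hat\xi_i)$, where $f_{\text{KPZ}}(\xi)$ is one quarter of the second $\xi$-derivative of the variance of \eqref{BRlaw} \cite{PS,Pim}.

\begin{theorem}\label{thm2}
Let $k=2$, $t>0$, and put $\cC_2(t,x)=\cC(\hat\xi_1,\hat\xi_2)$, $\cC_1(t,x)=\cC(-\hat\xi_2,-\hat\xi_1)$.
\begin{enumerate}
\item[(a)] We have
\[
\Cov(h_1(t,x),h_2(t,x))=\frac{\cC_1+\cC_2}{\lambda^2},\qquad S_{12}=\frac{\partial_x^2\cC_1}{\lambda^2},\qquad S_{21}=\frac{\partial_x^2\cC_2}{\lambda^2}.
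\]
\item[(b)] The function $w\mapsto\cC(w-\lambda,w)$ is nondecreasing with limits $0$ and $1$. As $\lambda\to\infty$, it converges uniformly to $\int_{-\infty}^wf_{\text{KPZ}}$.
\item[(c)] The covariance in (a) always lies in $[0,2/\lambda^2]$. For fixed $\xi_1<\xi_2$, $x=vt$ and $t\to\infty$, it tends to $2/\lambda^2$ if $-v\in(\xi_1,\xi_2)$ and to $1/\lambda^2$ if $-v\notin[\xi_1,\xi_2]$. Also, as distributions in $w$,
\[
t^{4/3}S_{21}(t,-\xi_2t+t^{2/3}w)\to\lambda^{-2}f_{\text{KPZ}}'(w),\qquad t^{4/3}S_{12}(t,-\xi_1t+t^{2/3}w)\to-\lambda^{-2}f_{\text{KPZ}}'(w).
\]
\end{enumerate}
\end{theorem}

The last result concerns the difference of the two heights. For $c\in\R$, the solution $\max(h_1+c,h_2)$ has a shock at $\chi_c(t)=\inf\{x:h_2(t,x)-h_1(t,x)>c\}$. The displacement of a typical shock of this stationary family has the law
\[
\nu_t(A)=\frac1{2\lambda}\,\E\int_\R\one\{\chi_c(0)\in[0,1],\ \chi_c(t)-\chi_c(0)\in A\}\,dc .
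\]

\begin{theorem}\label{thm3}
Let $k=2$. For $r,r'\ge s$ put
\[
J(s,r,r')=\frac{F(s)}{\lambda}e^{\xi_2(r-s)-\xi_1(r'-s)}(\partial_r+\xi_1)(\partial_{r'}-\xi_2)
\det\begin{pmatrix}G_{11}&G_{12}&\Phi_{-\xi_1}(s;r)\\G_{21}&G_{22}&\Phi_{-\xi_2}(s;r)\\\Phi_{\xi_1}(s;r')&\Phi_{\xi_2}(s;r')&-R_s(r',r)\end{pmatrix},
\]
and let $\mathcal M(\xi_1,\xi_2)=\int_\R s\,\frac{d}{ds}J(s,s,s)\,ds$. Then for $d\ge0$ and $t>0$,
\begin{gather}
\PP(H_2-H_1>d)=\int_\R(\partial_rJ)(s,s+d,s)\,ds,\label{diff}\\
\nu_t=\frac1{2\lambda}\partial_x^2\Big(t^{1/3}\mathcal M(\hat\xi_1,\hat\xi_2)-\frac{x^2}{t}\Big)\quad\text{as distributions in }x.\label{shock}
\end{gather}
\end{theorem}

\begin{remark}
Replacing $(\xi_1,\xi_2)$ by $(-\xi_2,-\xi_1)$ in \eqref{diff} gives $\PP(H_1-H_2>d)$. So the case $d=0$ determines the probability that the two Busemann functions are equal. This case and \eqref{shock} only involve derivatives at $r=r'=s$, which \eqref{recursion} below expresses through $q$ and $a_\alpha$.
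\end{remark}

The proof of Theorem \ref{thm1} has three parts. We first cut the horizon at the origin into two systems of reflected Brownian motions, which are independent given a triangular array. The array is the Brownian counterpart of the one in \cite[Theorem 2.4]{BEMSS}; sorting Brownian motions by drift is also used in \cite{DV}. Next we freeze the Airy process and write the probability that such a system stays above it as a determinant, adapting the transition determinants of \cite{SW,War} to a wall. Finally we average over the Airy process by placing extra paths on top of nonintersecting Brownian bridges. These paths resemble the wanderers of \cite{AFM}, except that some of them exist on one side of the origin only. One-sided identities with a single threshold appear in \cite{BL}. Theorems \ref{thm2} and \ref{thm3} are proved in Section 3.

\section{Proof of Theorem 1}

We start from the Brownian version of Burke's theorem.

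\begin{theorem}\cite{HW,OY}\label{burke}
Let $A,B$ be independent two-sided Brownian motions with drifts $2\xi<2\xi'$, and let $\eta(y)=\sup_{u\le y}(B-A)(u)-(B-A)(y)$. Then $A-\eta+\eta(0)$ and $B+\eta-\eta(0)$ are independent Brownian motions with drifts $2\xi$ and $2\xi'$. Each $\eta(y)$ is exponential with rate $\xi'-\xi$, and $\eta(0)$ is independent of the restriction of this new pair to $(-\infty,0]$.
\end{theorem}

Given $z_1\le\dots\le z_k$ and independent Brownian motions $b_i$ started at $0$ with drifts $2\alpha_i$, the \emph{reflected system} with parameters $\alpha$ started at $z$ is
\begin{equation}\label{rbm}
Z_k=z_k+b_k,\qquad Z_i(y)=b_i(y)+\min\Big(z_i,\inf_{0\le u\le y}(Z_{i+1}-b_i)(u)\Big),\qquad y\ge0 .
\end{equation}

\begin{lemma}\label{cut}
There are independent exponential variables $\eta_{ij}$ with rates $\xi_j-\xi_i$, which are functions of $B_1,\dots,B_k$, with the following property. Let $r\in\R^k$. Given the $\eta_{ij}$, the processes
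\[
\min_p(r_p-W_p(y))\quad\text{and}\quad\min_p(r_p-W_p(-y)),\qquad y\ge0,
\]
are the lowest paths of two independent reflected systems. The first has parameters $(-\xi_1,\dots,-\xi_k)$ and starts at $(z_1,\dots,z_k)$. The second has parameters $(\xi_k,\dots,\xi_1)$ and starts at $(z'_k,\dots,z'_1)$. Here $z,z'$ are given by \eqref{zdef}.
\end{lemma}

\begin{proof}
Set $A_{ik}=B_i$, and use the convention $\tilde A_{jj}=A_{jj}$. For $j=k,\dots,2$, and for each $j$ in the order $i=j-1,\dots,1$, let $\eta_{ij}(y)$ be the process of Theorem \ref{burke} for the pair $(A_{ij},\tilde A_{i+1,j})$, and put
\begin{equation}\label{cell}
A_{i,j-1}=A_{ij}-\eta_{ij}+\eta_{ij}(0),\qquad\tilde A_{ij}=\tilde A_{i+1,j}+\eta_{ij}-\eta_{ij}(0).
\end{equation}
Each step replaces two out of $k$ independent Brownian motions, and the final ones are $\tilde B_j=\tilde A_{1j}$. Apply Theorem \ref{burke} at every step. It shows that the $\eta_{ij}(0)$ and the $\tilde B_j|_{(-\infty,0]}$ are mutually independent, with rates $\xi_j-\xi_i$ and drifts $2\xi_j$. They are functions of the $B_i|_{(-\infty,0]}$, so they are also independent of the $B_i|_{[0,\infty)}$. The array in the statement is $(\eta_{ij}(0))$.

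Fix $p$, let $L^p_{ij}(y)$ be given by \eqref{lpp} for the array $(\eta_{ij}(y))$, and put $V_{ij}=V^p_{ij}=A_{pp}+L^p_{ij}$. We claim that for $i\le p\le j$:
\begin{enumerate}
\item[(i)] $\Lambda_{ij}=V_{ij}-A_{ij}$ is nondecreasing, and locally constant on $\{V_{ij}>V_{i+1,j}\}$;
\item[(ii)] $\tilde\Lambda_{ij}=V_{ij}-\tilde A_{ij}$ is nonincreasing, and locally constant on $\{V_{ij}>V_{i,j-1}\}$.
\end{enumerate}
We use induction on $j-i$. Both functions vanish when $i=j$. For $i<j$, let $\ell=\tilde A_{ij}-A_{ij}=\tilde A_{i+1,j}-A_{i,j-1}$. Up to a constant, this is the running maximum of $\tilde A_{i+1,j}-A_{ij}$. So $\ell$ is nondecreasing, and locally constant on $\{\eta_{ij}>0\}$. By \eqref{lpp} and \eqref{cell},
\begin{equation}\label{twomax}
\Lambda_{ij}=\eta_{ij}(0)+\max(\tilde\Lambda_{i+1,j}+\ell,\ \Lambda_{i,j-1}),\qquad
\tilde\Lambda_{ij}=\eta_{ij}(0)+\max(\tilde\Lambda_{i+1,j},\ \Lambda_{i,j-1}-\ell),
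\end{equation}
where the first entries are omitted if $i=p$ and the second if $j=p$. The first entries are strictly larger on $O_1=\{V_{i+1,j}>V_{i,j-1}\}$, and the second on $O_2=\{V_{i,j-1}>V_{i+1,j}\}$. Both $V_{i+1,j}$ and $V_{i,j-1}$ are at least $V_{i+1,j-1}$. Hence, by induction, $\tilde\Lambda_{i+1,j}$ is locally constant on $O_1$ and $\Lambda_{i,j-1}$ is locally constant on $O_2$.

If $u,v$ are continuous, $v$ is monotone, and $u$ is locally monotone in the same direction on $\{u>v\}$, then $\max(u,v)$ is monotone in that direction. Applied to \eqref{twomax}, this gives the monotonicity in (i) and (ii). Since $\Lambda_{ij}-\tilde\Lambda_{ij}=\ell$, both functions are then locally constant on $\{\eta_{ij}>0\}$. By \eqref{twomax}, $\Lambda_{ij}$ is also locally constant on $O_2$, and $\tilde\Lambda_{ij}$ on $O_1$. The sets in (i) and (ii) are $\{\eta_{ij}>0\}\cup O_2$ and $\{\eta_{ij}>0\}\cup O_1$, so the claim follows.

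By (i), $V_{pk}-B_p$ is constant. For $i<p$ and $y_0\le y$, (i), the inequality $V_{ik}\ge V_{i+1,k}$ and Skorokhod's lemma give
\begin{equation}\label{skor}
(V_{ik}-B_i)(y)=\max\Big((V_{ik}-B_i)(y_0),\ \sup_{y_0\le u\le y}(V_{i+1,k}-B_i)(u)\Big).
\end{equation}
As $y_0\to-\infty$ the first entry tends to $-\infty$ in probability, because $\xi_p>\xi_i$ and $L^p_{ik}(y_0)$ is tight. Thus $V_{ik}-V_{ik}(0)=\mathcal R(B_i,V_{i+1,k})$, and so $W_p=V^p_{1k}-L^p_{1k}(0)$. For $y\ge0$ put
\[
Z_i(y)=\min_{p\ge i}\big(r_p+L^p_{1k}(0)-V^p_{ik}(y)\big),\qquad Z'_j(y)=\min_{p\le j}\big(r_p+L^p_{1k}(0)-V^p_{1j}(-y)\big).
\]
The two processes in the statement are $Z_1$ and $Z'_k$. By \eqref{skor} with $y_0=0$, $Z$ satisfies \eqref{rbm} with $b_i=-B_i$. In the same way, (ii) with $i=1$ shows that $(Z'_k,\dots,Z'_1)$ is a reflected system in which $Z'_j$ is driven by $-\tilde B_j(-y)$.
\end{proof}

In the next lemma $f$ is any continuous function with $f(y)/|y|\to-\infty$. For a Brownian motion $b$ started at $0$ with drift $2\alpha$, let
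\[
\psi^\pm_\alpha(z)=\PP\big(z+b(y)>f(\pm y)\text{ for all }y\ge0\big),\qquad\Psi^\pm_\alpha(z)=e^{\alpha z}\psi_\alpha^\pm(z).
\]
These functions vanish for $z\le f(0)$. They are smooth for $z>f(0)$, by interior regularity for the heat equation. For vectors $\alpha,z$ of the same length, write $\Theta^\pm_\alpha(z)=\det[\Psi^\pm_{\alpha_i}(z_j)]$.

\begin{lemma}\label{wall}
Let $\alpha_1,\dots,\alpha_k$ be distinct and $f(0)<z_1\le\dots\le z_k$. The reflected system satisfies
\begin{equation}\label{quenched}
\PP(Z_1>f\text{ on }[0,\infty))=\frac{e^{-\sum_j\alpha_jz_j}}{\Delta(\alpha)}\prod_{i<j}(\partial_{z_j}-\alpha_i)\,\Theta^+_\alpha(z).
\end{equation}
\end{lemma}

\begin{proof}
Fix $c$ such that $\mu_i=\alpha_i+c>0$ for all $i$. By \eqref{rbm}, $Z_1(y)+2cy\to\infty$ almost surely. Suppose first that $f$ is replaced by a smooth function with $f'=-2c$ on some $[y_0,\infty)$. Let $\psi_i(y,z)$ be the probability that a Brownian motion with drift $2\alpha_i$, started at $z$ at time $y$, stays above $f$. In the variable $w=z-f(y)$ it is a bounded solution of a parabolic equation with smooth bounded coefficients on $w>0$, and it vanishes at $w=0$. So it is smooth up to the boundary with bounded derivatives. The function $\Psi_i=e^{\alpha_iz-\alpha_i^2y}\psi_i$ solves $\partial_y\Psi_i+\partial_z^2\Psi_i=0$. Put
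\[
U(y,z)=\frac{e^{\sum_j(\alpha_j^2y-\alpha_jz_j)}}{\Delta(\alpha)}\det\Big[\prod_{l<j}(\partial_z-\alpha_l)\Psi_i(y,z_j)\Big]_{i,j=1}^k .
\]
Then $\partial_yU+\sum_j(\partial_{z_j}^2+2\alpha_j\partial_{z_j})U=0$. On $z_j=z_{j+1}$ we have $\partial_{z_j}U=0$, because the derivative turns column $j$ into column $j+1$. On $z_1=f(y)$ the first column vanishes. On bounded time intervals $|U|\le Ce^{C|z|}$, and the supremum of $|Z|$ has Gaussian tails. So It\^o's formula gives
\[
U(0,z)=\E\big[U(y,Z(y));\ Z_1>f\text{ on }[0,y]\big].
\]
For $y\ge y_0$ we have $\psi_i=1-e^{-2\mu_iw}$. Hence, with $w_j=z_j-f(y)$,
\[
U(y,z)=\frac1{\Delta(\alpha)}\det\Big[e^{\mu_i(w_j-w_i)}\prod_{l<j}(\mu_i-\mu_l)-e^{-\mu_i(w_j+w_i)}\prod_{l<j}(-\mu_i-\mu_l)\Big].
\]
The first terms form a triangular matrix with determinant $\Delta(\alpha)$, whose entries are bounded for $0\le w_1\le\dots\le w_k$. So $U$ is bounded for $y\ge y_0$ and tends to $1$ as $w_1\to\infty$. Letting $y\to\infty$ proves \eqref{quenched} in this case.

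For the given $f$, choose functions $f_n$ of the above type with $f\le f_n\le C-2cy$ and $f_n\to f$ locally uniformly on $[0,\infty)$. Then $\one\{Z_1>f_n\}\to\one\{Z_1>f\}$ almost surely. For the same reason, the functions $\psi_i(y,z)$ converge pointwise above the graph of $f$. By interior estimates their derivatives converge as well. So both sides of \eqref{quenched} converge.
\end{proof}

From now on $f(y)=\mathcal A_2(y)-y^2$ again, so the functions $\Psi^\pm_\alpha$ are random. They satisfy the following Wick formula.

\begin{lemma}\label{wick}
Let $m,n,n'\ge0$, $\alpha\in\R^{m+n}$, $\beta\in\R^{m+n'}$, $z\in[s,\infty)^n$ and $z'\in[s,\infty)^{n'}$. Then
\begin{equation}\label{wickeq}
\E\bigg[\one_{f(0)<s}\int_{v_1<\dots<v_m<s}\Theta^+_\alpha(v,z)\Theta^-_\beta(v,z')\,dv\bigg]
=(-1)^{nn'}F(s)\det\begin{pmatrix}G_{\alpha_i,\beta_j}(s)&\Phi_{\alpha_i}(s;z_j)\\\Phi_{\beta_j}(s;z'_i)&-R_s(z'_i,z_j)\end{pmatrix}.
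\end{equation}
The determinant has size $m+n+n'$, and the left side converges absolutely.
\end{lemma}

\begin{proof}
\emph{Step 1: finitely many paths.} Let $T=N^{1/3}$. Take $N$ nonintersecting Brownian bridges on $[-T,T]$ that start and end at height $-2T^2$. Their top path $f_N$ converges in law to $f$, locally uniformly \cite{CH}. Their positions $x_1<\dots<x_N$ at time $0$ have density $\det[\omega_{i-1}(x_j)]^2$, where
\[
\omega_j(x)=(2\pi T)^{-1/4}(j!)^{-1/2}\He_j(\bar x)e^{-\bar x^2/4},\qquad\bar x=(x+2T^2)/\sqrt T,
\]
and $\He_j$ are the monic Hermite polynomials for the weight $e^{-\bar x^2/2}$. Given these positions, the two halves of the ensemble are independent.

Let $p_T$ be the heat kernel and $e_\alpha(x)=p_T(x,2\alpha T)/p_T(0,2\alpha T)=e^{\alpha x-x^2/4T}$. Let $\psi^{N,\pm}_\alpha(z)$ be the probability, given $f_N$, that a bridge from $(0,z)$ to $(\pm T,2\alpha T)$ stays above $f_N$. Define $\Theta^{N,\pm}$ as before, from the functions $e_\alpha\psi_\alpha^{N,\pm}$. We take $N$ so large that $T$ exceeds all $|\alpha_i|$ and $|\beta_i|$. If all entries of the vector $u$ exceed $x_N$, then
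\begin{equation}\label{KM}
\det[\omega_0,\dots,\omega_{N-1},e_{\alpha_1},e_{\alpha_2},\dots](x,u)=\det[\omega_{i-1}(x_j)]\;\E\big[\Theta^{N,\pm}_\alpha(u)\,\big|\,x\big],
\end{equation}
where the left side is the determinant of the listed functions at the listed points. Indeed, by antisymmetry we may assume that $\alpha$ and $u$ are strictly increasing. Give the $N$ lower paths distinct endpoints. By the Karlin-McGregor formula, the total weight of all the nonintersecting paths is a determinant of heat kernels. Given the lower paths, the same formula for Brownian motion killed at $f_N$ computes the weight of the upper ones. Merging the lower endpoints gives \eqref{KM}.

So the analogue of the left side of \eqref{wickeq} for $f_N$ is the integral of $\det[\omega,e_\alpha](x,v,z)\det[\omega,e_\beta](x,v,z')$ over $x_1<\dots<x_N<v_1<\dots<v_m<s$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(-\infty,s)$. Expanding in the columns of $z,z'$ and using Andr\'eief's identity gives, for any two families of functions (see \cite{KG}),
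\[
\int_{u_1<u_2<\dots<s}\det[\rho_i](u,z)\det[\rho'_j](u,z')\,du=(-1)^{nn'}\det\begin{pmatrix}\langle\rho_i,\rho'_j\rangle&\rho_i(z_j)\\\rho'_j(z'_i)&0\end{pmatrix}.
\]
We take the Schur complement of the block $\Omega=[\langle\omega_i,\omega_j\rangle]$, whose determinant is $F_N(s)=\PP(f_N(0)<s)$. With $K_N=\sum_{j<N}\omega_j\otimes\omega_j$, the kernel $R^N_s=\sum\omega_i(\Omega^{-1})_{ij}\omega_j$ is that of $(I-K_NP_s)^{-1}K_N$. The result is exactly \eqref{wickeq}, with $f_N,\Theta^{N,\pm},F_N,R^N_s$ and
\begin{gather*}
\Phi^N_\alpha(s;\cdot)=e_\alpha-R_s^N(I-P_s)e_\alpha=(I-K_NP_s)^{-1}(I-K_N)e_\alpha,\qquad
G^N_{\alpha,\beta}(s)=\langle\Phi^N_\alpha(s;\cdot),\Phi^N_\beta(s;\cdot)\rangle .
\end{gather*}
Here $\Phi^N_\alpha$ is orthogonal to $\omega_0,\dots,\omega_{N-1}$ in $L^2(-\infty,s)$, and $\partial_s\Phi^N_\alpha$ lies in their span. Therefore
\begin{equation}\label{GN}
\partial_sG^N_{\alpha,\beta}(s)=\Phi^N_\alpha(s;s)\Phi^N_\beta(s;s).
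\end{equation}

\emph{Step 2: limits of $F_N$, $R^N$ and $\Phi^N$.} For $j\in\{N-1,N\}$, the Plancherel-Rotach asymptotics \cite[Section 3.7]{AGZ} give $\sqrt T\omega_j(x)e^{x^2/4T}\to\Ai(x)$ locally uniformly. The left side is a multiple of $\He_j(\bar x)e^{-Tx}$. It is log-concave on $x\ge0$, because the zeros of $\He_j$ are real and less than $2\sqrt N$. Hence for every $D$ and $s_0$ it is $O(e^{-Dx})$ on $[s_0,\infty)$, uniformly in large $N$. By the classical formula
\[
K_N(x,y)=\frac T2\int_0^\infty\big(\omega_N(x+u)\omega_{N-1}(y+u)+\omega_{N-1}(x+u)\omega_N(y+u)\big)du,
\]
we get $K_N\to K$ locally uniformly, with a uniform bound $O(e^{-D(x+y)})$.

Let $\gamma=\sqrt T(T+\alpha)$. Then $e_\alpha=e^{-2\alpha T^2-T^3}e^{\gamma\bar x-\bar x^2/4}$, and the generating function of the $\He_j$ gives
\[
K_Ne_\alpha/e_\alpha=e^{\gamma^2/2-\gamma\bar x}\sum_{j<N}\gamma^j\He_j(\bar x)/j!\,.
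\]
The derivative of this expression telescopes, and the expression vanishes at $+\infty$. So
\[
(I-K_N)e_\alpha(x)=e_\alpha(x)\Big(1-\kappa_N\int_x^\infty\frac{\sqrt T\omega_{N-1}(u)}{e_\alpha(u)}du\Big),\qquad
\kappa_N=\frac{(2\pi T)^{1/4}\gamma^Ne^{\gamma^2/2-2\alpha T^2-T^3}}{T\sqrt{(N-1)!}} .
\]
Since $\gamma^N=N^{N/2}e^{\alpha T^2-\alpha^2T/2+\alpha^3/3+o(1)}$, Stirling's formula gives $\kappa_N\to e^{\alpha^3/3}$. Thus $(I-K_N)e_\alpha\to\phi_\alpha$, with a uniform bound $O(e^{\alpha x})$ on $[s_0,\infty)$. It follows that $F_N,R^N,\Phi^N$ converge to $F,R,\Phi$, locally uniformly in all variables.

\emph{Step 3: the functions $a_\alpha$.} Step 1 with $m=n'=0$, $n=1$ and Step 2 give
\begin{equation}\label{onepath}
\E\,\psi^{N,\pm}_\alpha(s)\to F(s)a_\alpha(s).
\end{equation}
So $a_\alpha\ge0$. By Definition \ref{def:functions}, $a_\alpha\to1$ superexponentially at $+\infty$. Write $\hat\phi=(I-KP_s)^{-1}\phi$ and $Q=\widehat{\Ai}$. We use the identities of Tracy and Widom \cite{TW}:
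\begin{equation}\label{TW}
Q(s)=q(s),\qquad\partial_sR_s(r,r')=-R_s(r,s)R_s(s,r'),\qquad(\partial_r+\partial_{r'}+\partial_s)R_s(r,r')=-Q(r)Q(r').
\end{equation}
They imply
\[
\partial_s\hat\phi(r)=-R_s(r,s)\hat\phi(s),\qquad(\partial_r+\partial_s)\hat\phi=\widehat{\phi'}-Q\int_s^\infty Q\phi,\qquad\frac d{ds}\int_s^\infty Q\phi=-q\,\hat\phi(s).
\]
Now $\phi_\alpha'=\alpha\phi_\alpha+e^{\alpha^3/3}\Ai$. So, with $m_\alpha=e^{\alpha^3/3}-\int_s^\infty Q\phi_\alpha$, we have $a_\alpha'=qe^{-\alpha s}m_\alpha$ and $m_\alpha'=qe^{\alpha s}a_\alpha$. The pair $e^{\alpha^3/3}(m_{-\alpha},a_{-\alpha})$ solves the same system as $(a_\alpha,m_\alpha)$ and has the same limit at $+\infty$, where the coefficients are integrable. Hence $m_\alpha=e^{\alpha^3/3}a_{-\alpha}$, which proves \eqref{ode}.

By \eqref{ode}, $a_{\pm\alpha}$ are nondecreasing and $(a_\alpha a_{-\alpha})'\ge2qa_\alpha a_{-\alpha}$. Since $q\sim\sqrt{-s/2}$ at $-\infty$, the product $a_\alpha a_{-\alpha}$ decays superexponentially there. Integrating the equation for $a_{-\alpha}$ over $[s,s+1]$ gives $a_{-\alpha}(s+1)\ge ce^{\alpha s}a_\alpha(s)$ for $s\le0$. So $a_\alpha(s)^2\le Ce^{-\alpha s}(a_\alpha a_{-\alpha})(s+1)$, and $a_\alpha$ itself decays superexponentially. In particular $G_{\alpha,\beta}$ is well defined. The two sides of \eqref{Gformula}, and of the first equality in \eqref{gformula}, vanish at $-\infty$ and have equal derivatives by \eqref{ode} and Painlev\'e II. The second equality in \eqref{gformula} is the Painlev\'e expression for $g$ in \cite{BR,FS}.

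\emph{Step 4: limit of the left side.} Expand the determinants $\Theta^{N,\pm}$ and fix $v$. Apart from the factors $e_\alpha$, each term is the probability that $f_N(0)<s$ and that finitely many independent bridges stay above $f_N$. If the last condition is imposed only on $[-y_0,y_0]$, this probability converges. Indeed, the bridges converge to Brownian motions with drift, $f(0)$ has no atoms, and such a motion almost surely does not touch $f$ without crossing it.

It remains to bound the probability that a bridge $b$ from $(0,u)$ to $(T,2\alpha T)$ fails to stay above $f_N$ on $[y_0,T]$. Let $\tilde b$ be an independent bridge from $(0,\rho)$ to $(T,2(\alpha-1)T)$. By \eqref{onepath}, for $\rho$ large, $\tilde b>f_N$ on $[0,T]$ with probability at least $1-\epsilon$ for all large $N$. The difference $b-\tilde b$ is a bridge from $u-\rho$ to $2T$. For $y_0$ large it is positive on $[y_0,T]$ with probability at least $1-\epsilon$, uniformly in large $N$. The left half is symmetric. So each term converges for fixed $v$.

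If $m\ge1$, each term is at most $Ce^{C|v_1|-v_1^2/2T}F_N(v_1)$. By \cite{LR}, $F_N(-u)\le Ce^{-u^3/C}$ for $0\le u\le2T^2$. For $u>2T^2$ we have $u^2/2T\ge u^{3/2}/2$. So dominated convergence applies to the integral over $v$, and the limit is absolutely convergent.

\emph{Step 5: limit of $G^N$.} By the case $m=1$, $n=n'=0$, $G^N_{\alpha,\beta}$ converges to a function $G^\infty$ with
\[
0\le F(s)G^\infty(s)=\int_{-\infty}^s\E\,\Psi^+_\alpha(u)\Psi^-_\beta(u)\,du\le F(s)\int_{-\infty}^se^{(\alpha+\beta)u}a_\alpha(u)\,du .
\]
Here we used $\psi^-_\beta\le1$ and $\E\psi_\alpha^+=Fa_\alpha$. So $G^\infty(-\infty)=0$ by Step 3, and \eqref{GN} gives $G^\infty=G_{\alpha,\beta}$. We can now let $N\to\infty$ in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
The $H_p$ have no atoms, so we may use strict inequalities. By Lemmas \ref{cut} and \ref{wall}, the conditional probability that $H_p<r_p$ for all $p$, given $f$ and the array, is $\one_{f(0)<s}U^+(z)U^-(z')$, where
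\begin{equation}\label{Upm}
U^+(z)=\frac{e^{\sum\xi_jz_j}}{\Delta(-\xi)}\prod_{i<j}(\partial_{z_j}+\xi_i)\Theta^+_{-\xi}(z),\qquad
U^-(z')=\frac{e^{-\sum\xi_jz'_j}}{\Delta(-\xi)}\prod_{i<j}(\partial_{z'_i}-\xi_j)\Theta^-_{\xi}(z').
\end{equation}
In $U^-$ we have reversed the order of both the rows and the columns.

Fix $s$, and regard $z,z'$ as free variables with $s\le z_1\le\dots\le z_k$ and $s\le z_k'\le\dots\le z_1'$. On $\{f(0)<s\}$, the functions $U^\pm$ are continuous on this region and take values in $[0,1]$. By Fubini's theorem, the expectation over $f$ commutes with the derivatives in \eqref{Upm} in the sense of distributions on the interior of the region. Now apply Lemma \ref{wick} with $m=0$ and $n=n'=k$. Exchanging the two block columns cancels the sign $(-1)^{k^2}$. So $\E[\one_{f(0)<s}U^+(z)U^-(z')]$ equals $F(s)/\Delta(\xi)^2$ times the expression in brackets in \eqref{main}. Both are continuous, so they agree on the whole closed region. Averaging over the array proves the theorem.
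\end{proof}

\section{Proof of Theorems 2 and 3}

Let $k=2$, and write $\eta(y)=\eta_{12}(y)$ and $\eta=\eta(0)$. The construction in Lemma \ref{cut} reads
\begin{equation}\label{twolines}
W_1=B_1=\tilde B_1+\eta(\cdot)-\eta,\qquad W_2=\tilde B_2=B_2+\eta(\cdot)-\eta .
\end{equation}
The scaling \eqref{scaling} holds jointly with $\eta$, which is multiplied by $t^{1/3}$. Define
\begin{align*}
X_1&=\sup_{y\ge0}(f+B_1)(y),&X_2&=\sup_{0\le u\le y}\{f(y)+B_2(u)+B_1(y)-B_1(u)\},\\
Y_1&=\sup_{y\le0}(f+\tilde B_2)(y),&Y_2&=\sup_{y\le u\le0}\{f(y)+\tilde B_1(u)+\tilde B_2(y)-\tilde B_2(u)\},
\end{align*}
and $M=\max(X_1,Y_1)=\sup(f+\min(W_1,W_2))$. These variables are jointly independent of $\eta$. By \eqref{skor} and its counterpart on the left,
\begin{equation}\label{Hmax}
H_2=\max(M,X_2-\eta),\qquad H_1=\max(M,Y_2-\eta).
\end{equation}
In particular, replacing $(\xi_1,\xi_2)$ by $(-\xi_2,-\xi_1)$ turns the law of $(H_1,H_2,\eta)$ into that of $(H_2,H_1,\eta)$. Write $\Theta^+=\Theta^+_{-\xi}$ and $\Theta^-=\Theta^-_\xi$, and put
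\[
I^+(v,r)=-e^{\xi_1r}\Theta^+(v,r),\qquad I^-(v,r)=e^{-\xi_2r}\Theta^-(v,r).
\]
By \eqref{Upm}, for $f(0)<v\le r$,
\begin{equation}\label{XY}
\begin{aligned}
\PP(X_1\le v,X_2\le r\mid f)&=\lambda^{-1}e^{\xi_1v+\lambda r}\partial_rI^+(v,r),\\
\PP(Y_1\le v,Y_2\le r\mid f)&=\lambda^{-1}e^{-\xi_2v+\lambda r}\partial_rI^-(v,r).
\end{aligned}
\end{equation}
So $I^\pm(v,\cdot)$ are nondecreasing on $[v,\infty)$ and vanish at $v$. The two sides of the origin are independent given $f$. Integrating over $v=s-\eta$, we get for $r,r'\ge s$
\begin{equation}\label{triple}
\PP(M+\eta\le s,X_2\le r,Y_2\le r'\mid f)=\lambda^{-1}e^{\lambda(r+r'-s)}\int_{-\infty}^s\partial_rI^+(v,r)\,\partial_{r'}I^-(v,r')\,dv .
\end{equation}

The anti-derivative studied in \cite{Zhang} is $\E(s-H_p)_+=FG_{pp}$. The next lemma gives its analogues for two drifts.

\begin{lemma}\label{anti}
Let $\tau(s)=F(s)(G_{11}G_{22}-G_{12}G_{21})$. Then
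\begin{gather}
\E(s-H_2-\eta)_+=F\big(a_{-\xi_1}G_{22}-e^{-\lambda s}a_{-\xi_2}G_{12}\big),\label{anti1}\\
\E\big[(s-H_1-\eta)_+(s-H_2-\eta)_+\big]=\tau-\lambda^{-1}\tau' .\label{anti2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{Hmax}, \eqref{XY} and $\PP(Y_1<v\mid f)=\psi^-_{\xi_2}(v)$,
\[
\PP(H_2+\eta\le r\mid f)=\int_{-\infty}^r\partial_rI^+(v,r)\Psi^-_{\xi_2}(v)\,dv .
\]
Its integral over $r<s$ is $\int_{-\infty}^sI^+(v,s)\Psi^-_{\xi_2}(v)dv$. Lemma \ref{wick} with $m=n=1$, $n'=0$ gives \eqref{anti1}.

The conditional probability that $H_2+\eta\le r$ and $H_1+\eta\le r'$ is \eqref{triple} with $s$ replaced by $\min(r,r')$. The prefactor is then $\lambda^{-1}e^{\lambda\max(r,r')}$. We integrate over $r,r'<s$ at fixed $v$. Since $e^{\lambda r}I^+I^-(v,r)=-\Theta^+\Theta^-(v,r)$, the result is
\[
\lambda^{-1}\int_v^se^{\lambda r}\partial_r(I^+I^-)(v,r)\,dr=\int_v^s\Theta^+\Theta^-(v,r)\,dr-\lambda^{-1}\Theta^+\Theta^-(v,s).
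\]
By Lemma \ref{wick} with $m=2$, $n=n'=0$, we have $\E\iint_{v<r<s}\Theta^+\Theta^-=\tau(s)$. The function $\E\int_{-\infty}^s\Theta^+\Theta^-(v,s)dv$ is continuous by the case $m=n=n'=1$, so it equals $\tau'(s)$. This proves \eqref{anti2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) A square integrable variable $X$ satisfies $\frac12\Var X=\int[\E(s-X)_+-(s-\E X)_+]ds$. We apply this to $H_2$ and to $H_2+\eta$ in
\[
-2\Cov(H_2,\eta)=\Var H_2+\lambda^{-2}-\Var(H_2+\eta).
\]
Using \eqref{anti1} and $\int[(u-\lambda^{-1})_+-u_++\lambda^{-1}\one_{u>0}]du=\frac12\lambda^{-2}$, we find $-\Cov(H_2,\eta)=\lambda^{-2}\cC(\xi_1,\xi_2)$. By scaling and symmetry,
\begin{equation}\label{coveta}
-\Cov(h_p(t,x),\eta)=\lambda^{-2}\cC_p(t,x),\qquad p=1,2 .
\end{equation}

Next let $s\to\infty$ in \eqref{anti2}, and put $c=(\xi_2^3-\xi_1^3)/3$. By \eqref{ode}--\eqref{gformula},
\[
\tau(s)=(s-\xi_1^2)(s-\xi_2^2)+\lambda^{-2}\big(2-e^{\lambda s-c}-e^{c-\lambda s}\big)+o(1),
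\]
and the derivative of the error is also $o(1)$. The operator $1-\lambda^{-1}\partial_s$ kills the growing exponential, so the right side of \eqref{anti2} is
\[
(s-\xi_1^2-\lambda^{-1})(s-\xi_2^2-\lambda^{-1})+\lambda^{-2}+o(1).
\]
By square integrability, the left side is $\E[(s-H_1-\eta)(s-H_2-\eta)]+o(1)$. Hence
\[
\Cov(H_1+\eta,H_2+\eta)=\lambda^{-2}=\Var\eta .
\]
This says that $\Cov(H_1,H_2)=-\Cov(H_1,\eta)-\Cov(H_2,\eta)$. With \eqref{coveta} and scaling, it gives the covariance formula.

In \eqref{twolines}, $\tilde B_1$ is independent of $(W_2,\mathcal L)$, and hence of $h_2$. By translation invariance, the pair $(h_2(t,x)-W_2(y),\eta(y))$ has the law of $(h_2(t,x-y),\eta)$. Therefore
\[
\Cov(h_2(t,x),W_1(y))=\Cov(h_2(t,x),\eta(y)-\eta)=\frac{\cC_2(t,x)-\cC_2(t,x-y)}{\lambda^2}+\Cov(W_2(y),\eta(y)).
\]
Applying $\partial_x\partial_y$ gives $S_{21}$. The same argument gives $S_{12}$, since $B_2$ is independent of $h_1$.

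(b) For Lipschitz $\varphi$, integration by parts gives $\Cov(\varphi(\eta),\eta)=\lambda^{-1}\E[\eta\varphi'(\eta)]$. So by \eqref{Hmax},
\begin{equation}\label{Cprob}
\cC(\xi_1,\xi_2)=\E[\lambda\eta;\ X_2-\eta>M]=\E[\lambda\eta;\ H_2>M].
\end{equation}
The event $H_2>M$ says that the leftmost maximizer of $W_2+f$ exceeds the finite number $\sup\{y:W_2(y)\le W_1(y)\}$. Adding $2wy$ to both $B_1$ and $B_2$ shifts $\xi_1$ and $\xi_2$ by $w$, and changes neither this number nor $\eta$. The leftmost maximizer is nondecreasing in $w$ and tends to $\pm\infty$ with $w$. Since $\E[\lambda\eta]=1$, this proves the first claim.

Now fix $\xi_2=w$ and let $\xi_1\to-\infty$. We can realize \eqref{Cprob} with $f$, $B_2|_{[0,\infty)}$, $Y_1$, $\lambda\eta$ and the process $B_1(y)-2\xi_1y$, $y\ge0$, all held fixed. Then $X_1\downarrow f(0)\le Y_1$ and $X_2\downarrow X=\sup_{y\ge0}(f+B_2)$. The variables $X$ and $Y_1$ are the two one-sided maxima of $f$ plus a two-sided Brownian motion with drift $2w$. For $w=0$, the maximizer of this sum is almost surely unique and has the even density $f_{\text{KPZ}}$ \cite{Pim}. By stationarity of $\mathcal A_2$, the drift shifts its law by $w$. Hence $\PP(X=Y_1)=0$, and \eqref{Cprob} converges to $\PP(X>Y_1)=\int_{-\infty}^wf_{\text{KPZ}}$. The convergence is uniform, because the functions are monotone with values in $[0,1]$ and the limit is a continuous distribution function.

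(c) This follows from (a) and (b), since $\hat\xi_2-\hat\xi_1=\lambda t^{1/3}$. At $x=vt$ we have $\hat\xi_p=t^{1/3}(\xi_p+v)$, and at $x=-\xi_pt+t^{2/3}w$ we have $\hat\xi_p=w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Take the expectation of \eqref{triple}, move the derivatives outside as in the proof of Theorem \ref{thm1}, and use Lemma \ref{wick} with $m=n=n'=1$. This gives
\begin{equation}\label{Jprob}
J(s,r,r')=\PP(M+\eta\le s,\ X_2\le r,\ Y_2\le r'),\qquad r,r'\ge s .
\end{equation}
By \eqref{Hmax}, $\Gamma(s,r)=J(s,r,s)$ is the joint distribution function of $(H_1+\eta,X_2)$ on $r\ge s$. So this pair has density $\partial_s\partial_r\Gamma$ on $r>s$. As $s\to-\infty$, $\partial_r\Gamma(s,r)$ decreases to a limit. This limit is zero for almost every $r$, since it is nonnegative and its integral over any bounded interval is zero. For $d\ge0$, the event $H_2-H_1>d$ is the event $X_2>H_1+\eta+d$. Its probability is therefore $\int(\partial_r\Gamma)(r-d,r)dr$, which is \eqref{diff}.

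By \eqref{Jprob}, $J(s,s,s)$ is the distribution function of $\max(H_1,H_2)+\eta$. With \eqref{scaling} we get
\begin{equation}\label{Emax}
\E\max(h_1,h_2)(t,x)=t^{1/3}\mathcal M(\hat\xi_1,\hat\xi_2)-x^2/t-1/\lambda,\qquad\E h_p(t,x)=\xi_p^2t+2\xi_px .
\end{equation}
By the invariance of the horizon, $(h_2-h_1)(t,\cdot)$ is continuous and nondecreasing, and maps onto $\R$. So $\chi_c(t)<x$ if and only if $c<(h_2-h_1)(t,x)$. Consider the measure
\[
\E\int\one\{\chi_c(0)\in dy,\ \chi_c(t)-\chi_c(0)\in du\}\,dc .
\]
It is invariant under translations of $y$, because recentering the initial data only shifts the label $c$. It gives mass $\E(W_2-W_1)(1)=2\lambda$ to $\{0\le y<1\}$. So it equals $2\lambda\,dy\,\nu_t(du)$, and $\nu_t$ is a probability measure. Since $(h_2-h_1)(0,0)=0$,
\[
\E|h_2(t,x)-h_1(t,x)|=\E\int\big|\one_{\chi_c(t)<x}-\one_{\chi_c(0)<0}\big|\,dc=2\lambda\int|x-u|\,\nu_t(du).
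\]
The second derivative of the right side in $x$ is $4\lambda\nu_t$. The left side is $2\E\max(h_1,h_2)-\E h_1-\E h_2$, so \eqref{Emax} gives \eqref{shock}.
\end{proof}

We finish by evaluating the entries of $J$ at $r=r'=s$. Let $q_n$, $\Phi^{(n)}_\alpha$ and $R^{mn}$ denote $\partial_r^nQ$, $\partial_r^n\Phi_\alpha$ and $\partial_r^m\partial_{r'}^nR_s$ at that point. Then $q_0=q$ and $\Phi_\alpha^{(0)}=e^{\alpha s}a_\alpha$, and \eqref{TW} gives
\begin{equation}\label{recursion}
R^{mn}(s)=\int_s^\infty q_mq_n,\qquad q_{n+1}=q_n'+R^{n0}q,\qquad\Phi_\alpha^{(n+1)}=\big(\Phi_\alpha^{(n)}\big)'+R^{n0}\Phi_\alpha^{(0)}.
\end{equation}
Together with \eqref{ode}--\eqref{gformula}, this expresses $\PP(H_1=H_2)$ and $\nu_t$ through the same Painlev\'e II functions that define the Baik-Rains distribution.

\end{document}
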